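\RequirePackage{fix-cm}
\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath}
\usepackage{amssymb}

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\X{{\mathcal X}}
\def\A{{\mathcal A}}
\def\N{{\mathcal N}}
\def\Q{{\mathcal Q}}
\def\eps{\varepsilon}
\def\argmin{{\rm argmin}}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\rmfamily}

\begin{document}

\title{Projected Subgradient Method with Signed Weights: Rate $t^{-7/6+\eps}$ at Interior Minimizers of Generic Piecewise Linear Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Projected Subgradient Method with Signed Weights}
\institute{}
\maketitle

\begin{abstract}
With the step-size $c/\sqrt{s}$, averages of the projected subgradient iterates attain the worst-case optimal rate $t^{-1/2}$. We prove that a fixed signed combination of two such averages attains the asymptotic rate $t^{-7/6+\eps}$ for almost every sum of maxima of affine functions whose minimizer is interior to the feasible set. This holds in every dimension and from every starting point, for the usual deterministic iteration that uses gradients of active pieces. For piecewise smooth functions with a nondegenerate interior minimizer and generic active gradients, the rate is $t^{-1+\eps}$. Both results come from a limit law: in the nonsmooth directions, the errors divided by the step-size become uniformly distributed in a finite union of polytopes.
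\end{abstract}

\section{Introduction}
Let $\X\subset\R^n$ be compact and convex, let $f$ be a convex function whose subgradients on $\X$ have norm at most $L$, and let
\begin{equation*}
x^*\in\argmin_{x\in\X}f(x),\qquad \X\subset B(x^*,R).
\end{equation*}
Starting from $x_1\in\X$, the projected subgradient method (PSG) computes
\begin{equation*}
x_{s+1}={\rm proj}_{\X}(x_s-\eta_sg_s),\qquad g_s\in\partial f(x_s).
\end{equation*}
When the number of iterations is not known in advance, the standard step-size is
\begin{equation}
\eta_s=\frac{c}{\sqrt s},\qquad c>0, \label{step}
\end{equation}
and the output is one of the weighted averages
\begin{equation*}
\bar x^{(k)}_t=\frac{\sum_{s=1}^t s^{k/2}x_s}{\sum_{s=1}^t s^{k/2}},\qquad k\ge-1.
\end{equation*}
For $c=R/L$, the textbook analysis \cite{Nesterov} treats $k=-1$ and gives an error of order $\log t/\sqrt t$. Zhu, Zhang and Xia \cite{ZZX} removed the logarithm for every $k>-1$ (see also \cite{Lan,XZZ}). In particular, they proved
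\begin{equation}
f(\bar x^{(0)}_t)-f(x^*)\le\frac{3RL}{2\sqrt t}. \label{old}
\end{equation}

No first-order method improves the order in \eqref{old} uniformly over all functions and dimensions \cite{Nesterov}. The purpose of \eqref{step}, however, is to run on one fixed problem for as long as one wishes. We ask how the iterates behave in such a run, and how much more can be gained from the weights alone.

Our contribution is to show that, on typical piecewise linear problems, the error of order $t^{-1/2}$ is a removable bias. The leading term of $\bar x_t^{(k)}-x^*$ is $\frac{k+2}{k+1}\eta_tb$, where the vector $b$ depends on neither $k$ nor $t$. This term cancels in
\begin{equation}
\hat x_t=9\,\bar x^{(2)}_t-8\,\bar x^{(1)}_t, \label{hat}
\end{equation}
and the remainder decays faster than $1/t$.

\begin{theorem}\label{main}
Fix positive integers $n,J,n_1,\dots,n_J$, and let
\begin{equation}
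f(x)=\sum_{j=1}^J\max_{1\le i\le n_j}\,(c_{ij}^Tx+\gamma_{ij}). \label{pl}
\end{equation}
For Lebesgue-almost every choice of the coefficients $(c_{ij},\gamma_{ij})$, the following holds. Suppose that $x^*$ is interior to $\X$, and that each $g_s$ is obtained by adding the slopes of one active piece from each maximum. Then, for every $x_1\in\X$, $c>0$ and $\eps>0$, PSG with the step-size \eqref{step} satisfies
\begin{equation*}
\Vert\hat x_t-x^*\Vert=O(t^{-7/6+\eps}),\qquad f(\hat x_t)-f(x^*)=O(t^{-7/6+\eps}).
\end{equation*}
\end{theorem}

The result is asymptotic: the implied constants depend on the problem, the run and $\eps$. The exponent does not depend on the dimension. Computing $\hat x_t$ takes two running sums and no information about $f$. With $c=R/L$, returning the better of $\bar x_t^{(0)}$ and ${\rm proj}_\X(\hat x_t)$ preserves \eqref{old} on all convex Lipschitz problems, at the cost of two function values. Geometrically decreasing or restarted step-sizes are known to converge linearly on piecewise linear problems \cite{Goffin,JM}. Theorem \ref{main} concerns the standard step-size \eqref{step}, for which we know of no earlier rate better than $t^{-1/2}$ on this class.

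Cancelling a bias proportional to the step-size is Richardson extrapolation. It has been used for stochastic approximation \cite{DDB,ZHCX}, where the bias is defined through the stationary law of a Markov chain. Deterministic PSG has no such law available in advance, and the main difficulty is to prove that $b$ exists. Long-run statistics of the unscaled iterates were studied in \cite{BPR}.

The closest earlier work is in dynamical systems. With a constant step-size and $n+1$ affine pieces, the subgradient iteration is a piecewise translation that also describes error diffusion in digital printing. Adler et al. found that it has a torus rotation as a factor \cite{ANST}, and that for acute simplices and ergodic rotations its attractor is a single tile of a lattice \cite{ANSTW}. For general piecewise translations with $n+1$ pieces and an ergodic rotation factor, Volk \cite{Volk} proved that the attractor covers the torus a constant number of times. He left open whether this number is one, and whether the map is ergodic on the attractor. We need no condition on angles, and we allow more than $n+1$ pieces. We show that, for generic data, the dynamics on the attractor is quasi-periodic whatever the number of sheets, and that this description survives the perturbation caused by time-varying step-sizes. For related results on interval translation maps, see \cite{DSS}. Our quantitative step adapts an idea used by G\"unt\"urk \cite{Gunturk} for sigma-delta modulation, namely to estimate the discrepancy of a rotation with slowly varying angle.

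Section 2 proves a limit law that also covers piecewise smooth functions, deduces Theorem \ref{main} from it, and draws some further consequences.

\section{Analysis}
Let $V\subset\R^n$ be a subspace of dimension $d\ge1$. Let $P$ be the orthogonal projection onto $V$, and $P^\perp=I-P$. Let $\Lambda\subset V$ be a lattice of rank $d$ with a fixed basis, let $v\in V$, and let
\begin{equation*}
\A\subset v+\Lambda
\end{equation*}
be the vertex set of a polytope that contains $0$ in its interior relative to $V$. Put $h(u)=\max_{a\in\A}a^Tu$. A vertex $a$ is \emph{active} at $u$ if $a^Tu=h(u)$.

\begin{assumption}\label{ass}
The minimizer $x^*$ is unique and interior to $\X$. Near $x^*$,
\begin{equation*}
f(x)=\varphi(x)+h(F(x)),
\end{equation*}
where $\varphi$ and $F$ are $C^3$ maps with values in $\R$ and $V$. They satisfy $\nabla\varphi(x^*)=0$, $F(x^*)=0$ and $F'(x^*)=P$, and $\nabla^2\varphi(x^*)$ is positive definite on $V^\perp$. For $x_s$ near $x^*$, the method uses $g_s=\nabla\varphi(x_s)+F'(x_s)^Ta_s$ with some $a_s\in\A$ active at $F(x_s)$.
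\end{assumption}

The \emph{piecewise linear case} is the one where $V=\R^n$, $F(x)=x-x^*$ and $\varphi$ is constant. Remark \ref{smooth} verifies the assumption for nondegenerate sums of maxima of smooth functions.

We also need arithmetic conditions on $\A$. Let $\Lambda^*\subset V$ be the dual lattice, and let $\langle\alpha\rangle$ be the distance from $\alpha\in\R$ to $\Z$. Let $\N\subset\Lambda$ be the set of nonzero differences of elements of $\A$. Let $\N'$ consist of $\N$, the dual basis of $\Lambda^*$, and the negatives of that basis. Write $\Q$ for the family of finite intersections of open or closed half-spaces of $V$ with normals in $\N'$. Finally, set
\begin{equation*}
\Phi(\xi)=\sum_{W_1\subset\dots\subset W_d=V}\ \prod_{j=1}^d\frac1{1+\Vert {\rm proj}_{W_j}\xi\Vert}.
\end{equation*}
The sum is over the finitely many flags in which $W_j$ has dimension $j$ and is an intersection of hyperplanes $\nu^\perp$ with $\nu\in\N'$.

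\begin{definition}
The set $\A$ is \emph{generic} if the following conditions hold.
\begin{itemize}
\item[(G1)] No two nonzero vectors of $\Lambda$ are orthogonal.
\item[(G2)] For every nonzero $\lambda\in\Lambda$, the number $\lambda^Tv$ is not in the rational span $\Gamma$ of the inner products of vectors of $\Lambda$.
\item[(G3)] For every nonzero $\xi\in\Lambda^*$ we have $\xi^Tv\notin\Z$, and for every $\eps>0$,
\begin{equation*}
\sum_{\xi\in\Lambda^*\setminus\{0\}}\frac{\Phi(\xi)}{\Vert\xi\Vert^{\eps}\langle\xi^Tv\rangle}<\infty.
\end{equation*}
\end{itemize}
\end{definition}

Lemma \ref{ae} below shows that these conditions exclude only a null set. Our general result is the following.

\begin{theorem}\label{general}
Let Assumption \ref{ass} hold with $\A$ generic, and run PSG with the step-size \eqref{step}. Put $\theta=1/3$ in the piecewise linear case and $\theta=1/2$ otherwise. Then $x_s-x^*=O(\eta_s)$, and the empirical distributions of the points $P(x_s-x^*)/\eta_s$ converge weakly to the uniform distribution $\mu$ on a finite union of polytopes $\Omega\subset V$. The set $\Omega$ belongs to a finite list that depends only on $\A$. If $b$ is its centroid, then for every $\eps>0$,
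\begin{equation}
\sum_{s=1}^t\left(\frac{P(x_s-x^*)}{\eta_s}-b\right)=O(t^{\theta+\eps}), \label{law}
\end{equation}
and
\begin{equation}
f(\hat x_t)-f(x^*)=O(t^{\theta-3/2+\eps}). \label{rate}
\end{equation}
\end{theorem}

We first describe the rescaled iteration and then estimate how evenly it fills $\Omega$. The letter $C$ denotes constants that may change from line to line.

\subsection{The rescaled iteration}
Throughout Sections 2.1 and 2.2, $\A$ is generic. A \emph{pseudo-orbit} is a sequence in $V$ satisfying
\begin{equation}
u_{s+1}=u_s-a_s+w_s,\qquad a_s\text{ active at }u_s,\qquad w_s\to0. \label{pseudo}
\end{equation}
Choose $\kappa>0$ with $h(u)\ge\kappa\Vert u\Vert$. If $a$ is active at $u$, then $\Vert u-a\Vert^2\le\Vert u\Vert^2-2\kappa\Vert u\Vert+\Vert a\Vert^2$. Hence, for a sufficiently large $r$,
\begin{equation}
\Vert u-a\Vert\le\max\{\Vert u\Vert,r\}-\kappa/2\quad\text{whenever $a$ is active at $u$}. \label{absorb}
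\end{equation}
Let $B=\{u\in V:\Vert u\Vert\le r\}$, where $r$ is also so large that $B$ meets every coset of $\Lambda$. By \eqref{absorb}, every pseudo-orbit eventually stays in $B$.

Call $y\in V$ \emph{regular} if $\nu^T(y+jv+z)\ne0$ for all $\nu\in\N$, $j\in\Z$ and $z\in\Lambda$. Almost every point is regular. At a regular point $u$ there is a unique active vertex $a(u)$, determined by the signs of $\nu^Tu$ for $\nu\in\N$. We write $Tu=u-a(u)$. Modulo $\Lambda$, the map $T$ is the translation by $-v$.

For $0<\delta\le\kappa/4$, a \emph{$\delta$-path} is a sequence $(y_j)_{j\in\Z}$ of regular points such that $w_j=y_{j+1}-y_j+v$ has norm less than $\delta$. The \emph{exact path} through a regular point $y$ is $(y-jv)_{j\in\Z}$. A \emph{strand} over a path is a sequence, indexed by an interval of integers, such that
\begin{equation*}
u_j\in B\cap(y_j+\Lambda),\qquad u_{j+1}=Tu_j+w_j.
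\end{equation*}
It is \emph{complete} if it is indexed by $\Z$. By \eqref{absorb}, every point of $B\cap(y_j+\Lambda)$ starts a strand on $[j,\infty)$, whose later points have norm at most $r-\kappa/4$. In terms of $z_j=u_j-y_j\in\Lambda$, the recursion reads
\begin{equation}
z_{j+1}=z_j+v-a(y_j+z_j). \label{z}
\end{equation}

The first lemma says that, over a bounded time, a path makes the same choices as some exact path.

\begin{lemma}\label{shadow}
For every $M$ there is $\delta>0$ with the following property. For every $\delta$-path there is a regular $y$ with $\Vert y-y_0\Vert\le\kappa/2$ such that
\begin{equation*}
a(y-jv+z)=a(y_j+z)
\end{equation*}
for all $0\le j\le M$ and all $z\in\Lambda$ with $y_j+z\in B$.
\end{lemma}
\begin{proof}
Otherwise there is a sequence of counterexamples with $\delta\to0$. After translating them by lattice vectors and passing to a subsequence, we have $y_j+jv\to\bar y$ for all $0\le j\le M$. Let
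\begin{equation*}
\N_j=\{\nu\in\N:\nu^T(\bar y-jv+z)=0\text{ for some }z\in\Lambda\},\qquad V_j={\rm span}\,\N_j.
\end{equation*}

We claim that the sum $V_0+\dots+V_M$ is direct. Since $\N\subset\Lambda$, it suffices to consider a relation $\sum_j\nu_j=0$ in which $\nu_j$ is a rational combination of elements of $\N_j$. Each $\nu_j^T(\bar y-jv)$ lies in $\Gamma$. Summing over $j$ gives $(\sum_jj\nu_j)^Tv\in\Gamma$, so $\sum_jj\nu_j=0$ by (G2). This is a relation of the same kind. Repeating the argument gives $\sum_jj^i\nu_j=0$ for all $i\ge0$. The Vandermonde matrix is invertible, so every $\nu_j$ is zero.

By the claim, the map $y\mapsto({\rm proj}_{V_j}y)_j$ is onto $\prod_jV_j$. We can therefore choose $y$ with $y-jv-y_j\perp V_j$ for all $0\le j\le M$, in such a way that $y\to\bar y$ along the sequence. Only finitely many triples $(j,z,\nu)$ with $\nu\in\N$ are involved in the statement. If $\nu^T(\bar y-jv+z)=0$, then $\nu\in V_j$, and
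\begin{equation*}
\nu^T(y-jv+z)=\nu^T(y_j+z)\neq0.
\end{equation*}
For the other triples, both numbers eventually have the sign of their common nonzero limit. These signs persist if $y$ is moved slightly to a regular point, which is a contradiction. \qed
\end{proof}

For exact paths, the next lemma is close to \cite[Theorems 2.1 and 2.4]{Volk}. Let $S_{i,j}$ be the set of endpoints $u_j$ of the strands on $[i,j]$. It is finite and nonempty, and its cardinality does not increase when the interval is enlarged.

\begin{lemma}\label{count}
There are integers $\ell,M\ge1$ such that the following holds for all sufficiently small $\delta$. For every $\delta$-path, each set $S_j:=S_{j-M,j}$ has $\ell$ elements, and $u\mapsto Tu+w_j$ maps $S_j$ bijectively onto $S_{j+1}$. Consequently there are exactly $\ell$ complete strands, no two of which agree at any time, and every strand on $[i,\infty)$ agrees with one of them from time $i+M$ on.
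\end{lemma}
\begin{proof}
Let $\ell$ be the minimum of $|T^m(B\cap(y+\Lambda))|$ over regular $y$ and $m\ge1$. Suppose it is attained at $(y^0,m_0)$. Consider a path with $y_i\in y^0+\zeta+\Lambda$, where $\zeta$ is small. Since $B$ is closed, every $u_i\in B\cap(y_i+\Lambda)$ satisfies $u_i-\zeta\in B\cap(y^0+\Lambda)$. The vertex $a(\cdot)$ is constant near each regular point. So, for small $\zeta$ and $\delta$, the strand from $u_i$ satisfies
\begin{equation*}
u_{i+m_0}=T^{m_0}(u_i-\zeta)+\zeta+w_i+\dots+w_{i+m_0-1}.
\end{equation*}
Hence $|S_{i,i+m_0}|\le\ell$.

By (G3) and Kronecker's theorem, the positive multiples of $v$ are dense in $V/\Lambda$. Thus there is $m_1$ such that, for small $\delta$, any $m_1$ consecutive times of any $\delta$-path include such a time $i$. With $M=m_0+m_1$, we obtain $|S_{j-M,j}|\le\ell$ for all $j$.

For the reverse inequality, take $y$ from Lemma \ref{shadow}. Let $(y-jv+z_j)$ be a strand on $[-1,M+1]$ over the exact path through $y$. Then $\Vert y+z_0\Vert\le r-\kappa/2$, so $y_0+z_0\in B$. By Lemma \ref{shadow} and \eqref{z}, the strand over the given path that starts at $y_0+z_0$ has the same lattice coordinates $z_0,\dots,z_{M+1}$. At least $\ell$ values of $z_{M+1}$ occur, so $|S_{0,M+1}|\ge\ell$. The same holds after any shift of time.

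It follows that $S_j$, $S_{j+1}$ and $S_{j-M,j+1}$ all have $\ell$ elements. The last set is the image of $S_j$ and is contained in $S_{j+1}$, which proves the bijectivity. The remaining assertions follow because a strand on $[i,\infty)$ lies in $S_j$ at each time $j\ge i+M$. \qed
\end{proof}

Fix $\ell$, $M$ and $\delta$ as in Lemma \ref{count}, with $M\delta\le\kappa/4$. From now on, a path means a $\delta$-path. The key fact is that a temporary change of the path cannot permute the complete strands.

\begin{lemma}\label{homotopy}
If two paths agree outside a finite interval, then each complete strand over the first agrees, outside a finite interval, with a complete strand over the second.
\end{lemma}
\begin{proof}
Suppose the paths agree outside $I=[i_0,i_1]$. They have the same sets $S_j$ for $j<i_0$ and for $j>i_1+M$. Each path defines, through its complete strands, a bijection from $S_{i_0-1}$ to $S_{i_1+M+1}$. We must show that these bijections are equal.

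Keep the entries outside $I$ fixed. Let $\mathcal C$ be the set of all $(y_j)_{j\in I}$, regular or not, for which every $\Vert w_j\Vert$ is less than $\delta$. This set is open, convex and bounded. Only finitely many pairs $(j,z)\in I\times\Lambda$ satisfy $y_j+z\in B$ somewhere on $\mathcal C$. For these pairs, the hyperplanes
\begin{equation*}
\{\nu^T(y_j+z)=0\},\qquad\nu\in\N,
\end{equation*}
cut $\mathcal C$ into finitely many open chambers, each of which contains paths. By \eqref{z}, the bijection is the same for all paths in one chamber. Any two chambers are joined by a chain in which consecutive chambers are separated by exactly one hyperplane. It suffices to compare two such consecutive chambers.

The separating hyperplane arises from only one pair $(j,z)$. Indeed, if it also arises from $(j',z')$ and $\nu'$, then $j'=j$, the vector $\nu'$ is parallel to $\nu$, and $\nu^T(z-z')=0$. Hence $z'=z$ by (G1). Among the pairs under consideration, the recursion \eqref{z} therefore changes only at $(j,z)$. At most one complete strand passes through this pair, so the two bijections agree on at least $\ell-1$ of the $\ell$ points. Being bijections, they agree on the last point too. \qed
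\end{proof}

We can now express the position of a pseudo-orbit as a periodic function of a rotating phase.

\begin{proposition}\label{structure}
Let $q=\ell!$. A fundamental parallelepiped $\Pi$ of $q\Lambda$ can be divided, up to a null set, into finitely many open cells $D\in\Q$ with the following property. Let $(u_s)$ be a pseudo-orbit of regular points, and put $y_1=u_1$ and $y_{s+1}=y_s-v+w_s$. Then there are $q\Lambda$-periodic maps $\psi_s=\psi_{s+q}$, defined at regular points and equal to a translation on each cell, such that:
\begin{itemize}
\item[(a)] For large $s$, we have $u_s=\psi_s(y_s)$ whenever the points $y_{s-j}-jv$, $0\le j\le M$, lie in a single $q\Lambda$-translate of a cell.
\item[(b)] Let $\mu$ be the average of the laws of $\psi_1(y),\dots,\psi_q(y)$, where $y$ is uniform in $\Pi$. Then $\mu$ is $T$-invariant. It is the uniform distribution on a finite union of polytopes $\Omega\subset B$, whose volume is at least the covolume of $\Lambda$. Only finitely many sets $\Omega$ occur.
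\end{itemize}
\end{proposition}
\begin{proof}
\emph{Labelling the strands.} For regular $y$, let $S(y)$ be the set $S_0$ of the exact path through $y$. Its $\ell$ points label the complete strands over that path. It depends only on $y+\Lambda$, and $T$ maps it bijectively onto $S(y-v)$.

Given regular $y$ and $y'$, choose a path equal to $y-jv$ for all sufficiently negative $j$ and to $y'-jv$ for all sufficiently large $j$. Each complete strand over it begins as the strand labelled by a point of $S(y)$ and ends as the strand labelled by a point of $S(y')$. This defines a bijection $\Theta_{y,y'}:S(y)\to S(y')$, which does not depend on the path by Lemma \ref{homotopy}. Concatenating paths, shifting time, and adding $\lambda\in\Lambda$ to a path give, respectively,
\begin{gather*}
\Theta_{y',y''}\Theta_{y,y'}=\Theta_{y,y''},\qquad T\,\Theta_{y,y'}=\Theta_{y-v,y'-v}\,T,\\
\Theta_{y+\lambda,y'+\lambda}=\Theta_{y,y'}.
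\end{gather*}
Fix a regular $y^0$, and put $\Psi_e(y)=\Theta_{y^0,y}(e)\in y+\Lambda$ for $e\in S(y^0)$. In terms of the permutations $\sigma=\Theta_{y^0-v,y^0}T$ and $\pi_\lambda=\Theta_{y^0,y^0+\lambda}$ of $S(y^0)$, we obtain
\begin{equation}
T\Psi_e(y)=\Psi_{\sigma e}(y-v),\qquad\Psi_e(y+\lambda)=\Psi_{\pi_\lambda e}(y). \label{conj}
\end{equation}
The map $e\mapsto\Psi_e(y)$ is injective, so \eqref{conj} shows that $(i,\lambda)\mapsto\sigma^i\pi_\lambda$ is an action of $\Z\times\Lambda$ on $S(y^0)$. The $q$-th power of every permutation of $S(y^0)$ is the identity. Hence $\sigma^q$ is the identity and each $\Psi_e$ is $q\Lambda$-periodic.

\emph{The cells.} Let $\Pi$ be spanned by $q$ times the fixed basis of $\Lambda$. Cut it by the finitely many hyperplanes $\{y:\nu^T(y+jv+z)=0\}$, where $\nu\in\N$, $1\le j\le M$, $z\in\Lambda$, and $\Pi+jv+z$ meets $B$. We claim that every complete strand over any path satisfies
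\begin{equation}
u_s\in S(y_s) \label{inS}
\end{equation}
whenever the points $y_{s-j}-jv$, $0\le j\le M$, lie in one $q\Lambda$-translate of a cell.

To see this, put $u'_{s-j}=y_s+jv+z_{s-j}$ for $0\le j\le M$. This point is within $M\delta\le\kappa/4$ of $u_{s-j}$, so it lies in $B$. By the choice of the cells, $a(u'_{s-j})=a(u_{s-j})$ for $1\le j\le M$. Thus $u_s=u'_s=T^Mu'_{s-M}$ by \eqref{z}, which proves \eqref{inS}.

Now let $y,y'$ be regular points of one cell with $\Vert y-y'\Vert<\delta$. Consider the path equal to $y-jv$ for $j<0$ and to $y'-jv$ for $j\ge0$. The complete strand that begins with the label $u\in S(y)$ is at $u+y'-y$ at time $0$. This point lies in $S(y')$ by \eqref{inS}, so $\Theta_{y,y'}(u)=u+y'-y$. Since cells are convex, $\Psi_e(y)-y$ is constant on each cell.

\emph{Proof of (a).} Choose $s_0$ such that $u_s\in B$ and $\Vert w_s\Vert<\delta$ for $s\ge s_0$. Note that $u_s\in y_s+\Lambda$. Redefine $y_j$ for $j<s_0$ to obtain a path equal to $y^0-jv$ for all sufficiently negative $j$. From time $s_0+M$ on, $(u_s)$ agrees with a complete strand, which begins with some label $e\in S(y^0)$. Put $\psi_s=\Psi_{\sigma^se}$.

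Let $s\ge s_0+M$ satisfy the condition in (a), and replace $y_j$ by $y_s-(j-s)v$ for $j>s$. By \eqref{inS}, the strand then continues from time $s$ as a complete strand of the exact path through $y_s+sv$. By definition, its label is $\Psi_e(y_s+sv)$. Therefore $u_s=T^s\Psi_e(y_s+sv)=\psi_s(y_s)$, by \eqref{conj}.

\emph{Proof of (b).} Invariance follows from $T\psi_s(y)=\psi_{s+1}(y-v)$ and periodicity. By \eqref{conj}, $\mu$ is the law of $\Psi_{e'}(y)$, where $y$ is uniform in a fundamental parallelepiped of $\Lambda$, and $e'$ is independent of $y$ and uniform in the orbit of $e$ under $\Z\times\Lambda$. The map $(e',y)\mapsto\Psi_{e'}(y)$ is injective and piecewise a translation. So $\mu$ is uniform on its image, and the volume of the image is the covolume of $\Lambda$ times the size of the orbit. There are at most $\ell$ orbits. \qed
\end{proof}

\subsection{Discrepancy estimates}
Fix a pseudo-orbit of regular points, and let $\mu$ be as in Proposition \ref{structure}. For a window length $m\ge1$, define
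\begin{align*}
\Delta_s&=\max_{1\le j\le m}\ \sup_{Q\in\Q}\big|\#\{s\le i<s+j:u_i\in Q\}-j\mu(Q)\big|,\\
E_m(\omega)&=\sum_{\xi\in\Lambda^*\setminus\{0\}}\frac{\Phi(\xi)}{(1+\Vert\xi\Vert/m)^2}\,\min\Big\{m,\frac1{\langle\xi^T\omega\rangle}\Big\}.
\end{align*}
The next proof uses the standard Fourier method for discrepancy with respect to polytopes, as in \cite{CGT}.

\begin{lemma}\label{window}
Let $s$ be large. Suppose that $\beta\in V$ and $\rho\ge\Vert\beta\Vert$ satisfy
\begin{equation*}
\Vert w_s+\dots+w_{s+j-1}-j\beta\Vert\le\rho,\qquad1\le j\le m.
\end{equation*}
Then $\Delta_s\le C(1+m\rho+E_m(v-\beta))$, with $C$ independent of $s,m,\beta$ and $\rho$.
\end{lemma}
\begin{proof}
We first show that, uniformly over $Q\in\Q$ contained in $\Pi$,
\begin{equation}
\Big|\int_Q\exp(-2\pi{\rm i}\,\xi^Ty)\,dy\Big|\le C\Phi(\xi),\qquad\xi\in V. \label{fourier}
\end{equation}
We may assume that $Q$ has nonempty interior. Consider the same integral over a face of $Q$ parallel to a subspace $W$, and put $\xi_W={\rm proj}_W\xi$. If $\Vert\xi_W\Vert\le1$, we bound it by the volume of the face. In this case every factor of $\Phi$ belonging to a subspace of $W$ is at least $1/2$. If $\Vert\xi_W\Vert>1$, the divergence theorem bounds it by $1/(2\pi\Vert\xi_W\Vert)$ times the sum of the absolute values of the integrals over the facets of that face. Induction on the dimension of the face gives \eqref{fourier}.

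The complement of any $Q\in\Q$ is a disjoint union of at most $|\N'|$ members of $\Q$. It therefore suffices to bound the number of visits to each $Q\in\Q$ from below. Put $\tilde y_i=y_s-i(v-\beta)$. For $M\le i<m$, the points $y_{s+i-j}-jv$, $0\le j\le M$, are all within $(M+1)\rho$ of $\tilde y_i$.

Restrict $i$ to one residue class modulo $q$. Then $\psi=\psi_{s+i}$ is fixed, and $\psi(y)=y+z_D$ on each cell $D$. Let $D_Q=D\cap(Q-z_D)$. Let $D_Q'\in\Q$ consist of the points at distance more than $(M+1)\rho+1/m$ from the complement of $D_Q$. The volume of $D_Q\setminus D'_Q$ is $O(\rho+1/m)$.

Take a fixed smooth probability density supported in the unit ball and rescale it to radius $1/m$. Let $\chi$ be its convolution with the indicator of $\bigcup_DD'_Q+q\Lambda$. Then $0\le\chi\le1$. If $i\ge M$ and $\chi(\tilde y_i)>0$, then $u_{s+i}\in Q$ by Proposition \ref{structure}(a). By \eqref{fourier},
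\begin{equation*}
\chi(y)=\sum_{\xi\in\Lambda^*}\chi_\xi\exp(2\pi{\rm i}\,\xi^Ty/q),\qquad|\chi_\xi|\le\frac{C\Phi(\xi)}{(1+\Vert\xi\Vert/m)^2}.
\end{equation*}
Sum $\chi(\tilde y_i)$ over the $i\in[0,j)$ in the residue class. Each $\xi\ne0$ gives a geometric sum of modulus at most $\min\{m,1/\langle\xi^T(v-\beta)\rangle\}$, so these terms total $O(E_m(v-\beta))$. The coefficient $\chi_0$ is within $O(\rho+1/m)$ of the probability that $\psi(y)\in Q$ for uniform $y\in\Pi$. Over the $q$ residue classes, the terms with $\xi=0$ thus total $j\mu(Q)+O(1+m\rho)$. Discarding the indices $i<M$ costs at most $M$. \qed
\end{proof}

The local rotation vector $v-\beta$ varies with time and may be resonant in some windows. The next lemma shows that these windows do little harm on average.

\begin{lemma}\label{sweep}
Fix $\gamma\in V$, $\alpha\in\{1/2,1\}$ and $\eps>0$. Uniformly for $1\le m\le t^{3/4}$,
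\begin{equation*}
\sum_{s=t}^{4t}E_m(v-s^{-\alpha}\gamma)=O(t^{1+\eps}).
\end{equation*}
\end{lemma}
\begin{proof}
Fix $\xi\ne0$ and $t\ge2$. Put $X=|\xi^T\gamma|t^{-\alpha}$ and $\omega_s=\xi^T(v-s^{-\alpha}\gamma)$. We claim that
\begin{equation}
\sum_{s=t}^{4t}\min\Big\{m,\frac1{\langle\omega_s\rangle}\Big\}\le C\Big(1+\frac{\Vert\xi\Vert}m\Big)\frac{t\log t}{\langle\xi^Tv\rangle}. \label{onefreq}
\end{equation}
If $X\le\langle\xi^Tv\rangle/2$, every term is at most $2/\langle\xi^Tv\rangle$. Otherwise, the numbers $\omega_s$ are monotone, lie in an interval of length $X$, and have gaps at least $X/(16t)$. For $\tau\le1$, at most $C(X+1)(1+\tau t/X)$ of them satisfy $\langle\omega_s\rangle\le\tau$. Summing over $\tau=2^i/m\le1$, $i\ge0$, bounds the left-hand side of \eqref{onefreq} by
\begin{equation*}
C(X+1)\Big(m+\frac{t\log t}X\Big).
\end{equation*}
Here $(X+1)/X\le3/\langle\xi^Tv\rangle$. Also $(X+1)m\le Ct(1+\Vert\xi\Vert/m)$, because $X\le C\Vert\xi\Vert t^{-1/2}$ and $m^2\le t^{3/2}$. This proves \eqref{onefreq}.

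Multiply \eqref{onefreq} by $\Phi(\xi)(1+\Vert\xi\Vert/m)^{-2}$ and sum over $\xi$. We may assume $\eps\le1$, so that $(1+\Vert\xi\Vert/m)^{-1}\le(m/\Vert\xi\Vert)^\eps$. By (G3), the total is $O(m^\eps t\log t)=O(t^{1+\eps})$. \qed
\end{proof}

\subsection{Convergence rates}
\begin{proof}[of Theorem \ref{general}]
Translate coordinates so that $x^*=0$, and assume $\eps<1/2$.

\emph{Step 1: rescaling.} The usual estimate gives
\begin{equation*}
\Vert x_{s+1}\Vert^2\le\Vert x_s\Vert^2-2\eta_s(f(x_s)-f(0))+\eta_s^2L^2.
\end{equation*}
Outside any ball around $0$, the squared norm therefore drops by a fixed multiple of $\eta_s$ once $s$ is large. Since $\sum\eta_s=\infty$ and $\eta_s\to0$, the iterates enter that ball infinitely often and eventually stay in the ball of twice the radius. Hence $x_s\to0$, and $x_{s+1}=x_s-\eta_sg_s$ for large $s$. Finitely many terms do not affect the conclusions, so we consider only large $s$. Put
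\begin{equation*}
u_s=F(x_s)/\eta_s,\qquad p_s=P^\perp x_s/\eta_s,\qquad H(a)=\nabla^2(\varphi+a^TF)(0).
\end{equation*}
Taylor's formula gives
\begin{equation}
g_s=a_s+H(a_s)x_s+O(\Vert x_s\Vert^2),\qquad x_s=\eta_s(u_s+p_s)+O(\Vert x_s\Vert^2). \label{taylor}
\end{equation}
It also gives $u_{s+1}=(\eta_s/\eta_{s+1})(u_s-a_s+o(1))$. Since $\eta_s/\eta_{s+1}=1+O(1/s)$ and $u_s=O(\sqrt s)$, the sequence $(u_s)$ is a pseudo-orbit \eqref{pseudo}. In particular, it is bounded. In the piecewise linear case,
\begin{equation}
w_s=\Big(1-\frac{\eta_{s+1}}{\eta_s}\Big)u_{s+1}=\frac{u_{s+1}}{2s}+O(s^{-2}). \label{wpl}
\end{equation}

In the general case, write the restriction of $P^\perp H(a)$ to $V^\perp$ as $K_0+K_1(a)$, where $K_0$ is positive definite and $K_1$ is linear. By \eqref{taylor}, $\Vert x_s\Vert^2=o(\eta_s)(1+\Vert p_s\Vert)$ and
\begin{equation*}
p_{s+1}=p_s-\eta_s(K_0+K_1(a_s))p_s+O(\eta_s)+o(\eta_s)\Vert p_s\Vert.
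\end{equation*}
Put $\tilde p_s=p_s-\eta_sK_1(u_s)p_s$. Since $a_s+u_{s+1}=u_s+o(1)$, we get
\begin{equation*}
\tilde p_{s+1}=(I-\eta_sK_0)\tilde p_s+O(\eta_s)+o(\eta_s)\Vert\tilde p_s\Vert.
\end{equation*}
Thus $\Vert\tilde p_{s+1}\Vert\le(1-c_1\eta_s)\Vert\tilde p_s\Vert+C\eta_s$ for some $c_1>0$. So $p_s$ is bounded, and $x_s=O(\eta_s)$. Expanding once more yields
\begin{align}
p_{s+1}-p_s&=-\eta_sP^\perp H(a_s)(u_s+p_s)+O(1/s),\label{pgen}\\
w_s&=\eta_sG_{a_s}(u_s+p_s)+O(1/s),\label{wgen}
\end{align}
where $G_a(x)=-PH(a)x-F''(0)[x,a]+\frac12F''(0)[a,a]$ is affine in $x$.

The cone on which a vertex is active is the closure of its interior. We may therefore move each $u_s$ by at most $2^{-s}$ to a regular point with $a(u_s)=a_s$. This changes neither \eqref{wpl}--\eqref{wgen} nor the conclusions. Let $\mu$ and $\Omega$ be given by Proposition \ref{structure}, and let $b=\int u\,d\mu$. Invariance of $\mu$ gives $\int a(u)\,d\mu=0$.

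We shall use the following consequence of the definition of $\Delta_s$. If $(l_a)_{a\in\A}$ are affine maps with bounded coefficients, then
\begin{equation}
\sum_{i=s}^{s+j-1}l_{a_i}(u_i)=j\int l_{a(u)}(u)\,d\mu+O(\Delta_s),\qquad j\le m. \label{affine}
\end{equation}
Indeed, for each vector $\xi$ of the dual basis and each $\tau\in\R$, the set where $a$ is active and $\xi^Tu>\tau$ belongs to $\Q$. Integrating over $\tau$ in a bounded interval gives \eqref{affine}.

The next two steps prove, for a suitable $m=m(t)$, that
\begin{equation}
\sum_{s=t}^{4t}\Delta_s=O(t^{1+\eps}). \label{goal}
\end{equation}

\emph{Step 2: the piecewise linear case.} Take $m=\lfloor t^{2/3}\rfloor$ and $t\le s\le4t$. By \eqref{wpl} and \eqref{affine}, Lemma \ref{window} applies with
\begin{equation*}
\beta=\frac b{2s},\qquad\rho=C\Big(\frac{1+\Delta_s}t+\frac{m^2}{t^2}\Big).
\end{equation*}
Since $m^3\le t^2$, it gives
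\begin{equation*}
\Delta_s\le C\big(1+t^{-1/3}\Delta_s+E_m(v-b/(2s))\big).
\end{equation*}
For large $t$ the middle term is absorbed by the left-hand side. Lemma \ref{sweep} then gives \eqref{goal}.

\emph{Step 3: the general case.} Take $m=\lfloor t^{1/2-\eps}\rfloor$ and $t\le s\le4t$, and write $\eta=\eta_t$. Then $m\eta\to0$, and $\eta_i=\eta_s+O(1/t)$ for $s\le i\le s+m$. Define $p^*\in V^\perp$ and $\gamma\in V$ by
\begin{equation*}
K_0p^*=-\int P^\perp H(a(u))u\,d\mu,\qquad\gamma=\int G_{a(u)}(u+p^*)\,d\mu.
\end{equation*}
Since $\int a(u)\,d\mu=0$, the $\mu$-mean of $P^\perp H(a(u))(u+p)$ is $K_0(p-p^*)$. Put
\begin{equation*}
e_s=\Vert p_s-p^*\Vert,\qquad\zeta_s=\max_{j\le m}\Vert p_{s+j}-p_s\Vert.
\end{equation*}
Sum \eqref{pgen} over $j\le m$ steps, replace each $p_i$ on the right by $p_s$, and apply \eqref{affine}. This gives
\begin{equation*}
p_{s+j}-p_s=-j\eta_sK_0(p_s-p^*)+O\big(\eta(1+\Delta_s)+m\eta\zeta_s\big).
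\end{equation*}
Because $m\eta\to0$, it follows first that $\zeta_s\le C\eta(1+\Delta_s+me_s)$, and then that
\begin{equation*}
e_{s+m}\le(1-c_2m\eta)e_s+C\eta(1+\Delta_s)
\end{equation*}
for some $c_2>0$. The numbers $e_s$ are bounded, so summing over $t\le s\le4t$ gives
\begin{equation}
m\sum_se_s\le\frac{Cm}\eta+C\sum_s(1+\Delta_s)\le Ct+C\sum_s\Delta_s. \label{esum}
\end{equation}
Summing \eqref{wgen} in the same way shows that Lemma \ref{window} applies with $\beta=\eta_s\gamma$ and $\rho=C\eta(1+\Delta_s+me_s)$. Hence
\begin{equation*}
\Delta_s\le C\big(1+E_m(v-\eta_s\gamma)\big)+Cm\eta(\Delta_s+me_s).
\end{equation*}
Sum over $s$, and use \eqref{esum}, Lemma \ref{sweep} and $m\eta\to0$. This proves \eqref{goal}.

\emph{Step 4: conclusion.} Let $I\subset[2t,4t]$ be an interval of integers, and let $Q\in\Q$. Partition $\Z$ into consecutive windows of length $m$. The intersection of $I$ with the window starting at $s$ has counting error at most $2\Delta_s$. Averaging over the $m$ possible partitions gives
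\begin{equation*}
\big|\#\{i\in I:u_i\in Q\}-|I|\mu(Q)\big|\le\frac2m\sum_{s=t}^{4t}\Delta_s=O(t^{\theta+2\eps}).
\end{equation*}
Summing over dyadic intervals gives the same bound for $I=[1,t]$, uniformly in $Q$. Since $\eps$ is arbitrary, we may replace $2\eps$ by $\eps$. The empirical distributions of $(u_s)$ therefore converge weakly to $\mu$, and the argument for \eqref{affine} gives $\sum_{s\le t}(u_s-b)=O(t^{\theta+\eps})$. The difference $Px_s/\eta_s-u_s$ is $O(\eta_s)$ in general and $O(2^{-s})$ in the piecewise linear case. This proves the limit law and \eqref{law}.

For $k\ge1$, summation by parts in \eqref{law} gives
\begin{align}
P\bar x_t^{(k)}&=\frac{c\sum_{s\le t}s^{(k-1)/2}}{\sum_{s\le t}s^{k/2}}\,b+O(t^{\theta-3/2+\eps})\nonumber\\
&=\frac{k+2}{k+1}\,\eta_tb+O(t^{\theta-3/2+\eps}). \label{expansion}
\end{align}
As $9\cdot\frac43=8\cdot\frac32$, we obtain $P\hat x_t=O(t^{\theta-3/2+\eps})$. Moreover $\hat x_t=O(\eta_t)$, and near $0$,
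\begin{equation}
f(x)-f(0)=h(Px)+O(\Vert x\Vert^2), \label{local}
\end{equation}
with no remainder in the piecewise linear case. This proves \eqref{rate}. \qed
\end{proof}

It remains to check that almost every problem \eqref{pl} is covered.

\begin{lemma}\label{ae}
Condition (G1) holds for almost every basis of $\Lambda$. For fixed $\Lambda$ and $\A-v$, conditions (G2) and (G3) hold for almost every $v$.
\end{lemma}
\begin{proof}
Let $Y$ be the matrix of the basis. For nonzero integer vectors $z$ and $z'$, the polynomial $(Yz)^T(Yz')$ in the entries of $Y$ is not identically zero. This gives (G1). Condition (G2) excludes countably many hyperplanes.

The function $\Phi$ does not depend on $v$. For an orthonormal basis $o_1,\dots,o_d$ adapted to a flag, the corresponding term of $\Phi(\xi)$ is at most $\prod_j(1+|o_j^T\xi|)^{-1}$. Comparison with an integral gives
\begin{equation*}
\sum_{\xi\in\Lambda^*,\ \Vert\xi\Vert\le K}\Phi(\xi)=O(\log^dK).
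\end{equation*}
Let $v$ be uniform in $V/\Lambda$. For $\xi\ne0$, the number $\xi^Tv$ is uniform modulo one. Almost surely it is never an integer, and by the Borel--Cantelli lemma, $\langle\xi^Tv\rangle\ge\Vert\xi\Vert^{-d-1}$ for all but finitely many $\xi$. Furthermore, $\min\{\Vert\xi\Vert^{d+1},1/\langle\xi^Tv\rangle\}$ has mean $O(\log(2+\Vert\xi\Vert))$. With this minimum in place of $1/\langle\xi^Tv\rangle$, the series in (G3) has finite mean. Hence the original series converges almost surely for every rational $\eps>0$, which suffices. \qed
\end{proof}

\begin{proof}[of Theorem \ref{main}]
A \emph{pattern} is a choice of nonempty sets $I_j\subset\{1,\dots,n_j\}$, $1\le j\le J$. Put $i_j=\min I_j$ and $v=\sum_jc_{i_jj}$. Let $Y$ be the matrix with columns $c_{ij}-c_{i_jj}$, $i\in I_j\setminus\{i_j\}$. The map from the coefficients to $(Y,v)$ is linear and surjective. There are finitely many patterns, so almost every choice of coefficients has the following properties for all of them.
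\begin{itemize}
\item[(i)] If $Y$ has more than $n$ columns, there is no point at which all the selected pieces are active. Such a point would solve more than $n$ affine equations whose coefficients vary freely.
\item[(ii)] If $Y$ has fewer than $n$ columns, $v$ is not in its range.
\item[(iii)] If $Y$ has $n$ columns, it is invertible. Moreover (G1)--(G3) hold for $\Lambda=Y\Z^n$ and the set $\A$ of all sums of one selected slope from each maximum. This follows from Lemma \ref{ae} and Fubini's theorem.
\end{itemize}
Consider the pattern of pieces active at $x^*$. Since $x^*$ is interior, $0\in\partial f(x^*)\subset v+{\rm range}\,Y$. By (i) and (ii), we are in case (iii). Then $\partial f(x^*)$ is affinely isomorphic to a product of simplices, and its vertex set is $\A$. Its facets correspond to patterns with $n-1$ columns, so by (ii) the origin is in its interior.

Near $x^*$ we have $f(x)=f(x^*)+h(x-x^*)$. So $x^*$ is the unique minimizer, and for $x_s$ near $x^*$ the vector $g_s$ is a vertex active at $x_s-x^*$. The piecewise linear case of Theorem \ref{general} applies, and \eqref{rate} and \eqref{expansion} give both claims. \qed
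\end{proof}

\begin{remark}\label{exact}
Theorem \ref{general} determines the asymptotic error of the averages in \cite{ZZX}. Under its hypotheses, \eqref{law}, \eqref{local} and summation by parts give
\begin{align*}
f(\bar x_t^{(k)})-f(x^*)&=\Big(\frac{k+2}{k+1}\,h(b)+o(1)\Big)\eta_t,\qquad k>-1,\\
f(\bar x_t^{(-1)})-f(x^*)&=\Big(\frac12\,h(b)+o(1)\Big)\eta_t\log t.
\end{align*}
If $b\ne0$, the logarithm in the textbook bound is therefore attained on a fixed problem. In that case, increasing $k$ from $0$ improves the error by a factor of less than two.
\end{remark}

\begin{remark}
The case $b\ne0$ occurs in every dimension. Fix the polytope ${\rm conv}\,\A$ up to translation, and let it contain a ball of radius $\varrho$ with center $o$. Then $h(u)\ge o^Tu+\varrho\Vert u\Vert$. Invariance of $\mu$, applied to $\Vert u\Vert^2$, gives
\begin{equation*}
\frac12\int\Vert a(u)\Vert^2d\mu=\int h\,d\mu\ge o^Tb+\varrho\int\Vert u\Vert\,d\mu.
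\end{equation*}
The last term is bounded away from zero, because the volume of $\Omega$ is at least the covolume of $\Lambda$. Now translate the polytope so that one vertex tends to $0$. Since $\int a(u)\,d\mu=0$, the law of $a(u)$ concentrates on that vertex, and the left-hand side tends to zero. Hence $b\ne0$ for every generic translate that has a vertex close enough to the origin. We have not proved that $b\ne0$ for almost every problem. If $b=0$, then by \eqref{expansion} the averages with $k\ge1$ already attain the rate \eqref{rate}.
\end{remark}

\begin{remark}\label{smooth}
Let $f=\sum_j\max_if_{ij}$ with convex $C^3$ pieces, and let $g_s$ be a sum of gradients of active pieces. Suppose that $x^*$ is interior and that $f$ is not differentiable there. Choose indices $i_j$ active at $x^*$, and let $U(x)$ list the differences $f_{ij}(x)-f_{i_jj}(x)$ over the other indices active at $x^*$. Assume the three usual nondegeneracy conditions: $Y=U'(x^*)^T$ has independent columns, $0$ is in the relative interior of $\partial f(x^*)$, and the Hessian of the Lagrangian is positive definite on $\ker Y^T$. Then Assumption \ref{ass} holds with $\A$ the vertex set of $\partial f(x^*)$ and
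\begin{gather*}
V={\rm range}\,Y,\qquad\Lambda=Y\Z^d,\qquad v=\sum_j\nabla f_{i_jj}(x^*),\\
F=Y(Y^TY)^{-1}U,\qquad\varphi=\sum_jf_{i_jj}-v^TF.
\end{gather*}
Here $\varphi$ is the Lagrangian. By Lemma \ref{ae}, $\A$ is generic for almost every $Y$ and almost every vector of Lagrange multipliers. For these problems, $f(\hat x_t)-f(x^*)=O(t^{-1+\eps})$, without any knowledge of the curvature or of the active pieces.
\end{remark}

\begin{remark}
We do not claim that the exponent $7/6$ is optimal for \eqref{step}. The loss in Step 2 comes from the drift of the rotation vector, and a small change of the step-size avoids it. For $2^i\le s<2^{i+1}$, take
\begin{equation*}
\eta_s=\frac{c}{\sqrt{\max\{2^i,\ 2s-2^{i+1}\}}}.
\end{equation*}
This sequence is non-increasing and within a factor $\sqrt{3/2}$ of \eqref{step}. So the bound $f(\bar x_t^{(0)})-f(x^*)\le(R^2/\eta_t+L^2\sum_{s\le t}\eta_s)/(2t)$ of \cite[Theorem 2]{ZZX} still gives the worst-case rate $t^{-1/2}$.

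For the problems in Theorem \ref{main}, the argument of Step 1 still produces a pseudo-orbit, since $\eta_s/\eta_{s+1}=1+O(1/s)$. On the plateau $2^i\le s<3\cdot2^{i-1}$, Lemma \ref{window} applies with $\beta=0$ and $m\rho=O(1)$, and $E_m(v)=O(m^\eps)$ by (G3). The mean $\tilde x_i$ of the iterates on this plateau is therefore
\begin{equation*}
\tilde x_i=x^*+c\,2^{-i/2}\big(b+O(2^{-(1-\eps)i})\big).
\end{equation*}
If $i$ is the last plateau completed by time $t$, then $2\tilde x_i-\tilde x_{i-2}$ has error $O(t^{-3/2+\eps})$.
\end{remark}

\section*{Data Availability}
No data were generated or used.

\end{document}
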